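# Which resampling schemes keep more ancestors than multinomial? A √N threshold for randomised roundings in neutral models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual resampling and randomised roundings both lower the probability that two lineages merge. We ask whether they also improve the whole genealogy of $n$ out of $N$ particles, when weights are not inherited and offspring are randomly relabelled. For residual and stratified resampling they always do: the ancestor counts dominate the multinomial ones in the increasing concave order, and the most recent common ancestor is stochastically older. For roundings the answer depends on $n$. If $n\le\sqrt N/20$, every rounding keeps at least as many ancestors on average as multinomial resampling, for all weights and horizons. If $n\ge14\sqrt N$, with $N$ large and even, systematic resampling can keep fewer. When only one generation is switched to a rounding, the threshold is $(1+o(1))\log_2N$. No rounding loses more than a factor $e^{2n/N}$.

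## 1 Notation

We write $(z)_k$ for the falling factorial, and $d(S)=\sum_{i\in S}d_i$ for a vector $d$ and a set $S$. For a normalised weight vector $w=(w_1,\dots,w_N)$, put
$$x_i=Nw_i,\qquad r_i=x_i-\lfloor x_i\rfloor,\qquad R=\sum_i r_i .$$
A *resampling scheme* draws offspring counts $\nu$ with $\sum_i\nu_i=N$ and $\mathbb E\nu_i=x_i$.

**Definition 1.** An *independent-draw scheme* is given by probability vectors $P_1,\dots,P_N$ with average $w$. Child $j$ draws its parent from $P_j$, independently of the other children. We use four examples.

- *Multinomial*, denoted $M$: every $P_j$ equals $w$.
- *Residual*: for each $i$, exactly $\lfloor x_i\rfloor$ children are given the point mass at $i$. The other $R$ children use $r/R$.
- *Stratified*: intervals of lengths $x_1,\dots,x_N$ are laid end to end from $0$, and $P_j(i)$ is the overlap of the $i$th interval with $[j-1,j)$.
- *Residual-stratified*, denoted $\sigma$: the point masses are those of residual resampling, and the other $R$ vectors come from stratifying the lengths $r_i$.

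**Definition 2.** A *randomised rounding* is a scheme with $\nu_i\in\{\lfloor x_i\rfloor,\lfloor x_i\rfloor+1\}$ for all $i$. The dependence between the counts is arbitrary. One example is *systematic resampling*, in which $\nu_i$ counts the points of $U+\mathbb Z$ in the interval of length $x_i$ above, with $U$ uniform on $[0,1)$.

Time runs backwards from the terminal generation $0$. Generation $t\ge1$ has weight vector $W_t$ and is resampled to produce generation $t-1$.

**Standing Assumption (neutrality).** The vectors $W_t$ are fixed and the resampling steps are independent. After each step the children are relabelled by an independent uniform permutation.

Random weights that are independent of the randomness used in resampling are covered by conditioning. This includes sequential Monte Carlo algorithms whose proposals ignore the parent and whose potentials depend only on the current state.

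Under a scheme $\rho$, let $L_t^\rho$ be the number of distinct generation-$t$ ancestors of $n$ given terminal particles. Let $T^\rho=\inf\{t:L_t^\rho=1\}$. Then $(L_t^\rho)$ is a Markov chain, and we use the name of the scheme for its transition operator:
$$\rho\varphi(k)=\mathbb E\,\varphi(\text{number of parents of $k$ children sampled without replacement}).$$
A subscript, as in $\rho_t$, means that the weights are $W_t$. In particular $M\varphi(k)=\mathbb E\varphi(|S_k|)$, where $S_k$ is the set of values of $k$ independent draws from $w$. Finally, put
$$\delta_\varphi(k)=\varphi(k+1)-\varphi(k),\qquad \alpha_\varphi(k)=\delta_\varphi(k)-\delta_\varphi(k+1).$$
We omit the subscript $\varphi$ when it is clear.

## 2 Summary of earlier work and of the results

For two lineages the comparison with multinomial resampling is understood. Brown (2020, Lemma 5) shows that no rounding has a larger expected pair coalescence rate. She treats residual resampling for $N=2,3$, and states the general case as Conjecture 2. That conjecture follows from the variance inequality of Douc et al. (2005), applied to the indicator of one particle.

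For larger samples the theory is mainly asymptotic. With $n$ fixed and $N\to\infty$, suitable conditions give Kingman's coalescent (Koskela et al., 2020; Brown et al., 2021). Koskela et al. (2024) correct these arguments, and explain that the description by offspring counts alone is valid when fitness is not inherited. They also give a one-step example in which a merger is more likely under stratified or systematic resampling than under multinomial resampling. Adler et al. (2003) and McSweeney and Pittel (2008) study how the multinomial chain depends on the weights. We know of no earlier theorem comparing these schemes at finite $N$ for more than two lineages over several generations.

Section 3 shows that independent-draw schemes dominate multinomial resampling for every $N$, $n$ and $t$. Roundings have the smallest possible pair coalescence rate, but as a class they have no such guarantee. Sections 4 and 5 establish the three scales in Table 1.

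| Guarantee for all roundings, weights and horizons | Holds if | Can fail for systematic resampling if |
|---|---|---|
| Switching one generation from $M$ does not lower $\mathbb EL_t$ | $n^22^{n+1}\le N$ | $n\ge\log_2N+9$ |
| Switching every generation from $M$ does not lower $\mathbb EL_t$ | $n\le\sqrt N/20$ | $n\ge14\sqrt N$ |
| $\mathbb EL_t^\rho\ge(1-o(1))\,\mathbb EL_t^M$ | $n=o(N)$ | $n\sim\beta N$, $0<\beta\le1$ |

Table 1: Results under the Standing Assumption. The counterexamples take $N$ large and even in the first two rows, and $N$ a large square in the third.

Some of the ideas have precedents. Lemma 1 is in the spirit of Hoeffding's (1956) comparison of unequal with identical trials. The sign of its quadratic form reflects the concavity of expected coverage used by Dughmi et al. (2011). The periodic weights of Section 5.2 adapt the variance counterexample of Douc et al. (2005).

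## 3 Residual resampling

### 3.1 One generation

**Lemma 1.** *Let $\rho$ be an independent-draw scheme, let $2\le k\le N$, and put $P_j^\theta=w+\theta(P_j-w)$. Sample $j_1,\dots,j_k$ without replacement from $\{1,\dots,N\}$ and put $d=P_{j_1}-P_{j_2}$. Let $S$ be the set of values of conditionally independent draws from $P^\theta_{j_3},\dots,P^\theta_{j_k}$. Then*
$$\rho\varphi(k)-M\varphi(k)=\frac{(k)_2}{2N}\int_0^1\theta\;\mathbb E\Big[\alpha(|S|)\,d(S)^2+\delta(|S|+1)\sum_{i\notin S}d_i^2\Big]\,\mathrm d\theta. \tag{1}$$
*In particular, $\rho\varphi\ge M\varphi$ whenever $\varphi$ is non-decreasing and concave.*

*Proof.* Let $f(z_1,\dots,z_k)=\varphi(|\{z_1,\dots,z_k\}|)$, extended multilinearly to signed measures in each argument. Put $G(\theta)=\mathbb Ef(P^\theta_{j_1},\dots,P^\theta_{j_k})$, so that $G(0)=M\varphi(k)$ and $G(1)=\rho\varphi(k)$. By symmetry,
$$G'(\theta)=\frac kN\,\mathbb E\sum_{l=1}^Nf(P_{j_1}-P_l,P^\theta_{j_2},\dots,P^\theta_{j_k}).$$
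Given $j_2,\dots,j_k$, the index $j_1$ is uniform on the remaining indices. So the terms with $l\notin\{j_2,\dots,j_k\}$ have total mean zero. The other $k-1$ terms have equal means. Averaging over the exchange of $j_1$ and $j_2$ then gives
$$G'(\theta)=\frac{(k)_2}N\,\mathbb Ef(d,P^\theta_{j_2},\dots,P^\theta_{j_k})=-\frac{(k)_2\,\theta}{2N}\,\mathbb Ef(d,d,P^\theta_{j_3},\dots,P^\theta_{j_k}).$$

Fix $z_3,\dots,z_k$, with set of values $S$ of size $s$, and let $\chi_i=\mathbb I_{\{i\notin S\}}$. Checking cases,
$$f(i,i',z_3,\dots,z_k)=\varphi(s)+\delta(s)(\chi_i+\chi_{i'})-\alpha(s)\chi_i\chi_{i'}-\delta(s+1)\chi_i\mathbb I_{\{i=i'\}}.$$
Multiply by $d_id_{i'}$ and sum. Since $\sum_id_i=0$, the first two terms vanish and $d(S^c)^2=d(S)^2$. This gives (1). $\square$

For later use, note that
$$\mathbb E d_i^2=\frac{2V_i}{N-1},\qquad V_i:=\sum_jP_j(i)^2-\frac{x_i^2}N. \tag{2}$$

**Sanity check.** Take $k=2$ and $\varphi(k)=k$. Then (1) says that the pair coalescence rate falls by $\sum_iV_i/(N)_2$. For residual resampling $V_i=\lfloor x_i\rfloor+r_i^2/R-x_i^2/N$, which recovers equation (11) of Brown (2020).

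### 3.2 Whole genealogy vs. multinomial resampling

**Theorem 1.** *Under the Standing Assumption, let $\rho$ be an independent-draw scheme. For all $n\le N$, all weights, all $c_1,\dots,c_t\ge0$ and every non-decreasing concave $\Phi$ on $[0,\infty)$,*
$$\mathbb E\,\Phi\Big(\sum_{s=1}^tc_sL_s^\rho\Big)\ \ge\ \mathbb E\,\Phi\Big(\sum_{s=1}^tc_sL_s^M\Big).$$
*In particular, $\mathbb EL_t^\rho\ge\mathbb EL_t^M$ and $\mathbb P(T^\rho>t)\ge\mathbb P(T^M>t)$ for every $t$.*

*Proof.* We change the scheme from $M$ to $\rho$ one generation at a time. Consider the change in generation $s$, and condition on $L_1,\dots,L_{s-1}$. For a set $A$ of generation-$s$ particles, let
$$F(A)=\sum_{u<s}c_uL_u+\sum_{u=s}^tc_u\,\big|\{\text{generation-$u$ ancestors of }A\}\big|.$$
If $A\subseteq A'$ and $i\notin A'$, then $F(A)\le F(A')$ and
$$F(A\cup\{i\})-F(A)\ge F(A'\cup\{i\})-F(A')\ge0.$$
The last display also holds for $\Phi\circ F$, because $\Phi$ is non-decreasing and concave.

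By the Standing Assumption, the conditional mean of $\Phi(F(A))$ is a function $\psi(|A|)$, which does not depend on the scheme used in generation $s$. The inequalities above make $\psi$ non-decreasing and concave. The change of scheme replaces $M_s\psi(L_{s-1})$ by $\rho_s\psi(L_{s-1})$, which is at least as large by Lemma 1.

For the statement about $T$, use $\mathbb I_{\{T>t\}}=\min(L_t,2)-1$. $\square$

**Remark 1.** Concavity cannot be dropped. For $n=N=3$ and $w=(2/3,1/6,1/6)$, multinomial resampling can leave three parents and residual resampling cannot.

**Remark 2.** Neutrality cannot be dropped either. Take three particles of distinct types that never mutate. Resample them first with equal weights, and then with potentials $(1,\varepsilon,\varepsilon)$ attached to the types. Under residual resampling or any rounding, all three survive the first step, so $\mathbb EL_2\to1$ as $\varepsilon\to0$. Multinomial resampling may delete the first type in the first step and keep the other two, so its $\mathbb EL_2$ stays bounded away from $1$.

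## 4 Randomised roundings

We compare a rounding with $M$ through the residual-stratified scheme $\sigma$. Passing from $M$ to $\sigma$ gives a gain. Passing from $\sigma$ to the rounding can give a loss, because many particles may be rounded up together.

The loss may exceed the gain in the same generation. However, it is proportional to a curvature that only coalescence in older generations can create. We will show that the next older generation supplies a gain that controls this curvature.

### 4.1 Expected ancestor counts

Let $\mathcal C$ consist of the identity and of all functions
$$\varphi(k)=\mathbb E\sum_j\{1-(1-y_j)^k\},$$
where $y$ is a random finite probability vector. Fix a horizon $t$, and define
$$\varphi_t(k)=k,\qquad \varphi_{s-1}=M_s\varphi_s .$$
Then $\varphi_0(n)=\mathbb EL_t^M$. Every $\varphi_s$ lies in $\mathcal C$: for $s<t$, take $y_j$ to be the total weight of the generation-$(s+1)$ descendants of particle $j$ of generation $t$, under multinomial resampling.

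**Lemma 2.** *If $\varphi\in\mathcal C$, then $\delta$ and $\alpha$ are non-negative and non-increasing. Moreover, for $k\ge1$,*
$$\delta(k+1)\ge\tfrac12\delta(k),\qquad \alpha(k)\le\delta(k+1),\qquad \alpha(k)\le\varphi(k)/k^2.$$

*Proof.* The claims are clear for the identity. Otherwise
$$\delta(k)=\mathbb E\sum_jy_j(1-y_j)^k,\qquad \alpha(k)=\mathbb E\sum_jy_j^2(1-y_j)^k,$$
which gives the signs and the monotonicity.

The first two inequalities are equivalent, and follow from $\sum_jy_j(1-y_j)^k(\frac12-y_j)\ge0$. This is clear unless some coordinate, say $y_1$, exceeds $\frac12$. In that case $y_j\le1-y_1$ for $j\ne1$, so the sum is at least
$$(y_1-\tfrac12)\{(1-y_1)y_1^k-y_1(1-y_1)^k\}\ge0.$$
The third inequality follows from $(1-y)^k(1+k^2y^2)\le e^{-ky}(1+k^2y^2)\le1$. $\square$

### 4.2 The gain

Fix $w$ and $\varphi\in\mathcal C$, and let the index $1$ denote a particle of largest weight. Define
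$$q_i=\min(x_i,x_i^2),\qquad \gamma_i(j,A)=\mathbb E\big[\delta(|A\cup S_j|+1)\,\mathbb I_{\{i\notin A\cup S_j\}}\big],\qquad \gamma_i(j)=\gamma_i(j,\emptyset),$$
$$\Gamma(j)=\sum_{i\ne1}q_i\gamma_i(j),\qquad g(k)=\frac{(k)_2\,\Gamma(k-2)}{5N^2}\quad(k\ge2),\qquad g(1)=0.$$
The quantity $\gamma_i(j,A)$ is non-increasing in $j$ and in $A$. For $i\ne1$, one more draw avoids $i$ with probability at least $\frac12$, and at worst halves $\delta$. Hence
$$\gamma_i(j+1,A)\ge\tfrac14\gamma_i(j,A)\quad(i\ne1),\qquad \tfrac14\Gamma(j)\le\Gamma(j+1)\le\Gamma(j). \tag{3}$$

**Lemma 3.** *If $\varphi\in\mathcal C$ and $20k^2\le N$, then $\sigma\varphi(k)\ge M\varphi(k)+g(k)$.*

*Proof.* We may assume $k\ge2$, so that $N\ge80$. We apply (1) to $\sigma$ and keep only the terms $\delta(|S|+1)d_i^2$ with $i\ne1$.

Condition on $j_1,j_2$, and reveal each index $j_l$ together with its draw $z_l$, for $l=3,\dots,k$. Given the past, $z_l$ has a law $\mu$ satisfying
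$$w=\frac{N-l+1}N\,\mu+\frac1N\sum_{h<l}P^\theta_{j_h}.$$
Put $A=\{z_3,\dots,z_{l-1}\}$ and $j=k-l$. By monotonicity and (3),
$$\sum_z\mu_z\,\gamma_i(j,A\cup\{z\})\ge\gamma_i(j+1,A)-\frac{l-1}N\gamma_i(j,A)\ge\Big(1-\frac{4(l-1)}N\Big)\gamma_i(j+1,A).$$
Iterating over $l$ gives
$$\mathbb E\big[\delta(|S|+1)\mathbb I_{\{i\notin S\}}\,\big|\,j_1,j_2\big]\ge(1-2k^2/N)\,\gamma_i(k-2)\ge0.9\,\gamma_i(k-2).$$

An interval of length $r_i<1$ meets at most two strata, so $V_i\ge\lfloor x_i\rfloor+r_i^2/2-x_i^2/N$. We claim that $V_i\ge(\frac12-\frac1N)q_i$ for $i\ne1$. This is immediate if $x_i<1$. If $1\le x_i\le N/2$, then $V_i\ge x_i-\frac12-x_i^2/N$, which exceeds $(\frac12-\frac1N)x_i$ by $(x_i-1)(\frac12-\frac{x_i}N)\ge0$.

Combining these bounds with (1) and (2),
$$\sigma\varphi(k)-M\varphi(k)\ge\frac{0.45\,(\frac12-\frac1N)}{(N)_2}\,(k)_2\,\Gamma(k-2)\ge g(k).\qquad\square$$

The same quantity $\Gamma$ bounds the curvature that this generation passes on.

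**Lemma 4.** *If $\varphi\in\mathcal C$ and $j\ge2$, then $\alpha_{M\varphi}(j)\le8\,\Gamma(j-2)/N$.*

*Proof.* Write $S=S_j$. We have $\delta_{M\varphi}(j)=\mathbb E[\delta(|S|)w(S^c)]$. Conditioning on one more draw and subtracting,
$$\alpha_{M\varphi}(j)=\mathbb E\Big[\alpha(|S|)\,w(S^c)^2+\delta(|S|+1)\sum_{i\notin S}w_i^2\Big]\le2\,\mathbb E\big[\delta(|S|+1)\,w(S^c)^2\big], \tag{4}$$
where the inequality uses Lemma 2. Since $x_i^2=q_i\max(x_i,1)$ and $\sum_i\max(x_i,1)\le2N$, the Cauchy–Schwarz inequality gives
$$w(B)^2\le2q(B)/N\quad\text{for every set }B. \tag{5}$$
So the event $\{1\in S\}$ contributes at most $4\Gamma(j)/N\le4\Gamma(j-2)/N$ to the right side of (4).

The event $\{1\notin S\}$ contributes at most $2\gamma_1(j)\le2(1-w_1)^2\gamma_1(j-2)$. Moreover $\gamma_1\le\gamma_i$ for every $i\neq1$. To see this, condition on which draws fall in $\{1,i\}$ and on the values of the others. The events that $1$ is missed and that $i$ is missed give the same number of distinct values, and the second is at least as likely. Using (5) with $B=\{1\}^c$, this contribution is therefore at most $4\Gamma(j-2)/N$. $\square$

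### 4.3 The loss

Under a rounding or under $\sigma$, call $\lfloor x_i\rfloor$ of the children of $i$ *fixed*, and call the others *extra*. Sample children one at a time without replacement. Among the first $l$ sampled children, let

- $A_l$ be the set of parents of the fixed ones;
- $J_l$ be the number of extra ones whose parent lies in $A_l$;
- $D_l$ be the number of distinct parents.

**Lemma 5.** *Let $\rho$ be a randomised rounding, let $\varphi\in\mathcal C$ and let $2\le k\le N$. With expectations taken under $\rho$, put $\lambda(k)=\frac12\mathbb E[(J_k)_2\,\alpha(D_k)]$. Then*
$$\rho\varphi(k)\ge\sigma\varphi(k)-\lambda(k), \tag{6}$$
$$\lambda(k)\le\frac{(k)_2}{2(N-k+2)_2}\,\mathbb E\big[(|A_{k-2}|)_2\,\alpha(D_{k-2})\big], \tag{7}$$
$$\lambda(k)\le\frac2N\,\mathbb E\big[(k-D_k)\,\varphi(D_k)\big]. \tag{8}$$

*Proof.* Let $b$ be the number of extra children among the first $k$, and put $h=|A_k|+b$. The pair $(A_k,b)$ has the same law under $\rho$ and $\sigma$, and is independent of $\nu$. Under both schemes $\mathbb E[J_k\mid A_k,b]=b\,r(A_k)/R$, read as $0$ if $R=0$. So the variable
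$$Y=\varphi(h)-J_k\,\delta(h-1)$$
has the same mean under both.

Under $\sigma$ we have $D_k\le h-J_k$, so $\varphi(D_k)\le Y$ by monotonicity and concavity. Under $\rho$ the extra children have distinct parents, so $D_k=h-J_k$. Since $\alpha$ is non-increasing,
$$Y-\varphi(D_k)=\sum_{l=1}^{J_k}\{\delta(h-l)-\delta(h-1)\}\le\tfrac12(J_k)_2\,\alpha(D_k).$$
This proves (6).

By exchangeability, $2\lambda(k)$ equals $(k)_2$ times the expectation of $\alpha(D_k)$ on the event that the last two children are both counted by $J_k$. On that event $A_k=A_{k-2}$ and $D_k=D_{k-2}$. Each parent has at most one extra child. So, given $\nu$ and the first $k-2$ children, the event has probability at most $(|A_{k-2}|)_2/(N-k+2)_2$. This proves (7).

For (8), put $E=\mathbb E[J_k\varphi(D_k)/D_k]$. Since $J_k\le D_k$, Lemma 2 gives $2\lambda(k)\le E$. The exchangeability argument, applied to the last child only, also gives
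$$2\lambda(k)\le\frac k{N-k+1}\,\mathbb E\big[J_{k-1}(|A_{k-1}|-J_{k-1})\,\alpha(D_{k-1})\big].$$
Write $D=D_{k-1}$. If $J_{k-1}\ge1$, then
$$(|A_{k-1}|-J_{k-1})\,\alpha(D)\le\frac{(D-1)\varphi(D)}{D^2}\le\frac{\varphi(D)}{D+1}\le\frac{\varphi(D_k)}{D_k}.$$
As $J_{k-1}\le J_k$, we obtain
$$2\lambda(k)\le\min\Big\{1,\frac k{N-k+1}\Big\}E\le\frac{2k}NE.$$
Finally, $J_k\le\min(D_k,k-D_k)$ implies $J_k/D_k\le2(k-D_k)/k$, and (8) follows. $\square$

### 4.4 Case $n\le\sqrt N/20$

**Theorem 2.** *Under the Standing Assumption, suppose that every generation is resampled by a randomised rounding, and that $n\le\sqrt N/20$. Then $\mathbb EL_t^\rho\ge\mathbb EL_t^M$ for all weights and all $t$.*

*Proof.* For $s\le t$, let $\Gamma_s$, $g_s$ and $\lambda_s$ be formed from $W_s$ and $\varphi_s$. Put $g_{t+1}=0$. We first show that
$$\lambda_s(k)\le\rho_sg_{s+1}(k),\qquad 2\le k\le n. \tag{9}$$

For $s=t$ both sides vanish, since $\varphi_t$ is linear. Let $s<t$, so that $\varphi_s=M_{s+1}\varphi_{s+1}$. Only outcomes with $D_{k-2}\ge2$ contribute to (7). On these, Lemma 4, (3) and $D_k\le D_{k-2}+2$ give
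$$\alpha_{\varphi_s}(D_{k-2})\le\frac8N\,\Gamma_{s+1}(D_{k-2}-2)\le\frac{128}N\,\Gamma_{s+1}(D_k-2).$$
Since $|A_{k-2}|\le D_k$, (7) becomes
$$\lambda_s(k)\le\frac{320\,N\,(k)_2}{(N-k+2)_2}\;\mathbb E\,g_{s+1}(D_k).$$
The prefactor is below $1$, because $k^2\le N/400$ and $N-k\ge0.99N$. This proves (9).

Lemma 3, (6) and (9) now give
$$\rho_s(\varphi_s+g_{s+1})(k)\ge\varphi_{s-1}(k)+g_s(k)$$
for $2\le k\le n$, and there is equality at $k=1$. So $(\varphi_s+g_{s+1})(L_s^\rho)$, $0\le s\le t$, is a submartingale. Comparing its endpoints,
$$\mathbb EL_t^\rho\ge\varphi_0(n)+g_1(n)\ge\mathbb EL_t^M.\qquad\square$$

### 4.5 Case of a single rounded generation

If the older generations stay multinomial, the loss must be met by the gain in the same generation.

**Theorem 3.** *Under the Standing Assumption, suppose that $n^22^{n+1}\le N$. Let one generation use a randomised rounding and let all others use multinomial resampling. Then $\mathbb EL_t\ge\mathbb EL_t^M$ for all weights and all $t$.*

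*Proof.* It suffices to show that $\rho\varphi(k)\ge M\varphi(k)$ for $\varphi\in\mathcal C$ and $2\le k\le n$. For $k\le3$, (7) gives $\lambda(k)=0$, so (6) and Lemma 1 suffice. For $k\ge4$, Lemma 3 applies, and we need only show that $\lambda(k)\le g(k)$.

Put $Q=\sum_{i\ne1}q_i$. Since $\lfloor x_i\rfloor\le q_i$,
$$\mathbb E(|A_{k-2}|)_2\le k\,\mathbb E|A_{k-2}\setminus\{1\}|\le k^2Q/N\le2^{-k-1}Q.$$
Also $\alpha(D)\le\delta(1)$ for $D\ge1$. Hence (7) gives
$$\lambda(k)\le\frac{(k)_2\,\delta(1)\,2^{-k}Q}{4(N-k+2)_2}.$$

For $i\ne1$, let $B$ contain each index other than $i$ independently with probability $\frac12$. By Lemma 2,
$$\gamma_i(j)\ge\delta(1)\,\mathbb E\big[2^{-|S_j|}\mathbb I_{\{i\notin S_j\}}\big]=\delta(1)\,\mathbb E[w(B)^j].$$
Given $1\in B$, the mean of $w(B)$ is $(1+w_1-w_i)/2\ge\frac12$. Jensen's inequality therefore gives $\gamma_i(j)\ge\delta(1)2^{-j-1}$, and so
$$g(k)\ge\frac{2\,(k)_2\,\delta(1)\,2^{-k}Q}{5N^2}.$$
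Since $(N-k+2)_2\ge\frac58N^2$, we have $\lambda(k)\le g(k)$. $\square$

### 4.6 General $n$

**Theorem 4.** *Under the Standing Assumption, suppose that every generation is resampled by a randomised rounding. Then $\mathbb EL_t^\rho\ge e^{-2n/N}\,\mathbb EL_t^M$ for all $n\le N$, all weights and all $t$.*

*Proof.* By Lemma 1, (6) and (8),
$$\varphi_{s-1}(k)\le\sigma_s\varphi_s(k)\le\mathbb E\Big[\varphi_s(D_k)\Big(1+\frac{2(k-D_k)}N\Big)\Big]\le e^{2k/N}\,\mathbb E\big[\varphi_s(D_k)e^{-2D_k/N}\big].$$
This is trivially true for $k=1$ as well. So $\varphi_s(L_s^\rho)e^{-2L_s^\rho/N}$ is a submartingale. Its initial value is $e^{-2n/N}\mathbb EL_t^M$, and its final value is at most $L_t^\rho$. $\square$

Some roundings lose nothing at any sample size.

**Proposition 1.** *Under the Standing Assumption, suppose that in every generation, and for every set $B$, the polynomial $\mathbb Ez^{\nu(B)}$ has only real zeros. Then $\mathbb EL_t^\rho\ge\mathbb EL_t^M$ for all $n\le N$ and all $t$.*

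*Proof.* Factorising the polynomial shows that $\nu(B)$ has the law of a sum of $N$ independent Bernoulli variables, whose means sum to $Nw(B)$. Maclaurin's inequality gives $\mathbb E(\nu(B))_k/(N)_k\le w(B)^k$.

Now let $B$ contain each index independently with probability $z\in[0,1]$. Averaging over $B$ gives $\mathbb Ez^{D_k}\le\mathbb Ez^{|S_k|}$. Hence $\rho\varphi\ge M\varphi$ for all $\varphi\in\mathcal C$, where the identity is obtained by letting $z\uparrow1$. So $\varphi_s(L_s^\rho)$ is a submartingale. $\square$

The hypothesis holds when the set of particles rounded up is strongly Rayleigh, since the number of its points in any fixed set then has a real-rooted generating polynomial (Borcea et al., 2009). Conditional Poisson sampling and Sampford sampling are strongly Rayleigh (Brändén and Jonasson, 2012).

## 5 Systematic resampling

Throughout this section, systematic resampling is followed by the relabelling in the Standing Assumption.

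### 5.1 Two heavy particles

Let $N$ be even. In generation $1$, give two *heavy* particles $x_i=N/2-1/8$, and give each of the $N-2$ *light* particles $x_i=1/\{4(N-2)\}$. Arrange them in uniformly random order. In generation $2$, give two particles weight $\frac12$ each.

**Theorem 5.** *For these weights and all sufficiently large even $N$, the following hold.*

*(a) If $\log_2N+9\le n\le N$, then systematic resampling in generation $1$ and multinomial resampling in generation $2$ give $\mathbb EL_2<\mathbb EL_2^M$.*

*(b) If $14\sqrt N\le n\le N$, then systematic resampling in both generations gives $\mathbb EL_2<\mathbb EL_2^M$ and $\mathbb P(T\le2)>\mathbb P(T^M\le2)$.*

*Each conclusion therefore also holds for some fixed order of the weights.*

*Proof.* All $o(1)$ terms are uniform over $\log_2N+9\le n\le N$.

Wrap the intervals of generation $1$ around a circle of length $N$. The light particles fill two arcs, of lengths $u$ and $\frac14-u$, where $4(N-2)u$ is uniform on $\{0,\dots,N-2\}$. Put the origin at the start of a heavy interval. Modulo $1$, the two arcs are then $[-\frac18,u-\frac18)$ and $[u-\frac14,0)$. The number $Z$ of children of light particles therefore satisfies
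$$Z\le2,\qquad \mathbb EZ=\tfrac14,\qquad \mathbb P(Z=2)=\mathbb E\min(u,\tfrac14-u)=\tfrac1{16}+o(1).$$

Let $B$ contain each particle independently with probability $\frac12$. Then
$$\Delta:=\mathbb E2^{-L_1}-\mathbb E2^{-L_1^M}=\mathbb E\Big[\frac{(\nu(B))_n}{(N)_n}-w(B)^n\Big].$$
We split according to the number of heavy particles in $B$.

**Case of two heavy particles** (probability $\frac14$). Put $Z'=\nu(B^c)$ and $X=x(B^c)$. Conditionally on this case, both have mean $\frac18$, while $\mathbb P(Z'=2)$ and $\mathbb EX^2$ both equal $\frac1{64}+o(1)$. By inclusion–exclusion,
$$\frac{(N-Z')_n}{(N)_n}=1-\frac{nZ'}N+\frac{(n)_2}{(N)_2}\mathbb I_{\{Z'=2\}},\qquad \Big(1-\frac XN\Big)^n\le1-\frac{nX}N+\frac{(n)_2X^2}{2N^2}.$$
So the conditional mean of the difference is at least $(\frac1{128}-o(1))\,n^2/N^2$.

**Case of one heavy particle** (probability $\frac12$). Here
$$w(B)^n\le\Big(\frac12+\frac1{8N}\Big)^n\le2^{-n}\Big(1+\frac nN\Big).$$
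Also $\nu(B)\ge N/2-1$, so for $n\le N/2$,
$$\frac{(\nu(B))_n}{(N)_n}\ge2^{-n}\prod_{l=0}^{n-1}\Big(1-\frac{l+2}{N-l}\Big)\ge2^{-n}\Big(1-\frac{n^2+3n}N\Big).$$
For $n>N/2$ the final bound is negative, so it still holds. The difference is thus at least $-2^{-n}(n^2+4n)/N$.

**Case of no heavy particle** (probability $\frac14$). The difference is at least $-(4N)^{-n}$, which is $o(N^{-2})$.

Adding the three cases,
$$\Delta\ge\frac{n^2}{N^2}\Big(\frac1{512}-\frac N{2^{n+1}}-o(1)\Big). \tag{10}$$

Since $L_2\in\{1,2\}$, we have $\mathbb EL_2=2-\mathbb P(T\le2)$. Under multinomial resampling in generation $2$, $k$ lineages all merge with probability $2^{1-k}$. In (a) we therefore have $\mathbb EL_2^M-\mathbb EL_2=2\Delta$, which is positive by (10).

In (b), the merger probability is $2(N/2)_k/(N)_k$ instead, and $L_1\le4$. For $k=1,2,3,4$ this probability falls short of $2^{1-k}$ by
$$0,\qquad\frac1{2(N-1)},\qquad\frac3{4(N-1)},\qquad\frac{6N-21}{8(N-1)(N-3)}$$
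respectively. Each of these is at most $3/\{4(N-1)\}$. By (10),
$$\mathbb EL_2^M-\mathbb EL_2\ge2\Delta-\frac3{4(N-1)}\ge\frac1N\Big(\frac{196}{256}-\frac34-o(1)\Big)>0.\qquad\square$$

### 5.2 Many heavy particles

**Proposition 2.** *Fix $\beta\in(0,1]$, and let $N=H^2$ and $n=\lceil\beta N\rceil$. There are weights, in a fixed order, for which systematic resampling satisfies*
$$\lim_{H\to\infty}\frac{\mathbb EL_2}{\mathbb EL_2^M}=\frac{1-\frac12(e^{-1}+e^{-1-\beta})}{1-e^{-1-\beta/2}}<1.$$

*Proof.* Let generation $1$ consist of $H$ identical blocks. Each block has one heavy particle with $x_i=H-\frac12$, followed by $H-1$ equal light particles whose $x_i$ sum to $\frac12$. In generation $2$, give $H$ particles weight $1/H$ each.

Under either scheme, a given heavy particle has no child in the sample with probability at most $\{1-(H-1)/N\}^n$, which tends to $0$.

Each block has integer length, so systematic resampling treats all blocks alike. The light particles have either no children or $H$ children with distinct parents, each with probability $\frac12$. So $L_1/H$ converges in law to the uniform distribution on $\{1,1+\beta\}$.

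Under multinomial resampling, the number of sampled children with a light parent is $\text{Binomial}(n,1/(2H))$. The expected number of sibling pairs among them is bounded. So $L_1^M/H\to1+\beta/2$ in probability.

In generation $2$, under either scheme, $k\sim\kappa H$ lineages have on average $H(1-e^{-\kappa}+o(1))$ parents. Bounded convergence gives the limit. It is below $1$ by strict convexity of the exponential. $\square$

For the whole population, $\beta=1$, the limit is about $0.963$.

**Remark 3.** Theorems 3 and 5(a) determine the one-generation threshold to first order. Theorems 2 and 5(b) determine only the order $\sqrt N$ of the all-generation threshold. The constants $1/20$ and $14$, and the constant in the exponent of Theorem 4, have not been optimised.
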